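# Generic Differentiability of Efficient Point Multifunctions in Parametric Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex vector optimization problems with $m\ge2$ objectives and a parameter in a Banach space $P$. We assume closed upper images, the domination property and locally bounded efficient sets. We ask whether, for a generic parameter, the Fréchet coderivative of the efficient point multifunction is single-valued and norm continuous at all uniformly positive multipliers at once. For $P=\ell^q$, $1\le q<\infty$, this holds in every such problem if and only if $m\le3$ and $q>(m+1)/2$. For $L^q[0,1]$ it holds if and only if $m=2$ and $q>3/2$, and for an infinite-dimensional Hilbert space if and only if $m=2$. In the other cases it can fail at every point of a ball. For separable $P$ we also prove that generically all these coderivative sets have dimension at most $\lfloor m/2\rfloor-1$. This bound is sharp whenever it does not exceed $\dim P$.

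*Mathematics Subject Classification:* 49J50, 49J52, 46B20, 90C29, 90C31.

*Key words and phrases:* Parametric vector optimization, Efficient point multifunction, Fréchet coderivative, Generic differentiability, Asymptotic smoothness.

## 1. Introduction

Let $P\ne\{0\}$ and $X$ be Banach spaces, let $m\ge2$, and let $K\ne\{0\}$ be a pointed closed convex cone in $\mathbb R^m$. A function $f:P\times X\to\mathbb R^m$ and a multifunction $C:P\rightrightarrows X$ determine the *parametric vector optimization problem*

$$\min\nolimits_K\{f(p,x)\mid x\in C(p)\}.\tag{1.1}$$

Its feasible image and its *efficient point multifunction* are

$$F(p)=f(p,C(p)),\qquad \mathcal F(p)=\{y\in F(p)\mid (y-K)\cap F(p)=\{y\}\}.\tag{1.2}$$

The dependence of $\mathcal F$ on $p$ has mostly been studied by computing a generalized derivative at a given point. Tanino [19] used contingent derivatives, and Huy, Mordukhovich and Yao [11] used limiting coderivatives. Chuong and Yao [8] considered the Fréchet coderivative $\widehat D^*\mathcal F(p,y)(y^*)$ for $y^*$ in the cone $K^*_{up}$ of uniformly positive functionals, and related it to Lagrange multipliers. Later work treats convex and linear problems [1, 7] and second-order derivatives [3].

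These formulae describe sets of shadow prices. They do not tell us how often those sets reduce to a derivative. For one objective and convex data the answer is classical. The optimal value is generically Gâteaux differentiable when $P$ is separable, and generically Fréchet differentiable when $P$ is an Asplund space, in particular when $P$ is reflexive [2, 18].

With several objectives these theorems apply to each $y^*$, but the exceptional set depends on $y^*$. Generic differentiability of saddle functions [5] likewise concerns pairs $(p,y^*)$. Neither result provides a parameter which is good for all $y^*\in K^*_{up}$. Stronger generic statements are available for semi-algebraic data [9], which we do not assume.

In this paper we prove vector counterparts of both scalar theorems, under the convexity and boundedness assumptions of Definition 2.1. We call $\mathcal F$ *Fréchet smooth* at a parameter if its coderivative is single-valued and norm continuous there for every $y^*\in K^*_{up}$; see Definition 2.2 and Proposition 3.1. The main results concern $m\in\{2,3\}$.

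- If the modulus of asymptotic uniform smoothness of $P$ is $o(t^{(m+1)/2})$, then $\mathcal F$ is generically Fréchet smooth (Theorem 3.5).
- If there is a noncompact bounded linear operator from $P$ into $\ell^{(m+1)/2}$, then $\mathcal F$ can fail to be Fréchet smooth at every point of a ball (Theorem 4.6).

So reflexivity is not enough for two objectives, and a Hilbert structure is not enough for three.

For separable $P$ and any $m$, we show that generically all coderivative sets at $K^*_{up}$ have dimension at most $\lfloor m/2\rfloor-1$ (Theorem 3.4). This bound is attained when $\dim P$ allows it, and for $m\ge4$ generic single-valuedness fails in every $P$ (Theorem 4.3). Together these results settle the question for $\ell^q$ and $L^q$, $1\le q<\infty$, including the critical exponents. We do not obtain a characterization among all Banach spaces.

Several ideas come from earlier work. In finite dimensions, the change between $m=3$ and $m=4$ is close to the Morse–Sard theorem for d.c. functions on the plane [16] and to Whitney's example [20]. By duality it is also close to results on segments in convex surfaces [13, 17]. Theorems 3.4 and 4.3 adapt ideas of this kind. The proof of Theorem 3.5 uses a perturbed maximization in the spirit of [6], and separates finite-dimensional from asymptotic directions as in [12]. For Lipschitz mappings, a link between the target dimension and asymptotic smoothness appears in [14]. To our knowledge, the threshold $(m+1)/2$ and the construction at the critical exponent are new.

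Section 2 contains definitions and auxiliary facts. The positive results are proved in Section 3. Section 4 treats concrete constraint systems, among which we find the counterexamples, and ends with the classical parameter spaces.

## 2. Basic Definitions and Preliminaries

Throughout the paper,

$$k:=m-1,\qquad r:=\frac{m+1}{2}=1+\frac k2.$$

The Euclidean norm is $|\cdot|$, and $B_\rho(x)$ is a closed ball. A property is *generic* if it holds outside a meagre set. We put $K^*=\{y^*\mid\langle y^*,y\rangle\ge0\ \forall y\in K\}$ and

$$K^*_{up}=\{y^*\mid \exists\beta>0:\ \langle y^*,y\rangle\ge\beta|y|\ \ \forall y\in K\}.$$

In our setting $K^*_{up}=\operatorname{int}K^*\ne\emptyset$. For $\bar y\in\mathcal F(\bar p)$, the *Fréchet coderivative* $\widehat D^*\mathcal F(\bar p,\bar y)(y^*)$ consists of all $p^*\in P^*$ such that

$$\langle p^*,p-\bar p\rangle-\langle y^*,y-\bar y\rangle\le o(\|p-\bar p\|+|y-\bar y|)\tag{2.1}$$

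as $(p,y)\to(\bar p,\bar y)$ in the graph of $\mathcal F$.

**Definition 2.1.** Let $U\subset P$ be nonempty, open and convex. Problem (1.1) is a *regular convex problem on $U$* if the following hold.

(A1) The set $\{(p,y)\mid p\in U,\ y\in F(p)+K\}$ is convex, and $F(p)+K$ is closed for each $p\in U$.

(A2) One has $\emptyset\ne F(p)\subset\mathcal F(p)+K$ for each $p\in U$, and $\mathcal F$ is locally bounded on $U$.

The inclusion in (A2) is the *domination property*. All the requirements except convexity hold if $F$ is locally bounded with nonempty compact values. Indeed, any $y\in F(p)$ is then dominated by a minimizer of a uniformly positive functional on $F(p)\cap(y-K)$.

For a regular convex problem put

$$v(p,y^*)=\inf\{\langle y^*,y\rangle\mid y\in F(p)\},\qquad p\in U,\ y^*\in K^*.$$

The infimum is attained on the compact set $\operatorname{cl}\mathcal F(p)\subset\mathcal F(p)+K$, and hence at a point of $\mathcal F(p)$. The function $v$ is convex in $p$ and concave in $y^*$. By local boundedness it is locally Lipschitz in $p$, uniformly for bounded $y^*$. It is also Lipschitz in $y^*$, locally uniformly in $p$.

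**Definition 2.2.** The multifunction $\mathcal F$ is *Fréchet smooth* at $\bar p\in U$ if $v(\cdot,y^*)$ is Fréchet differentiable at $\bar p$ for every $y^*\in K^*_{up}$.

For a continuous convex function $g$ we write

$$\Delta g(p;u)=g(p+u)+g(p-u)-2g(p),\qquad \omega(g,p)=\lim_{t\downarrow0}\ \sup_{\|u\|\le1}\frac{\Delta g(p;tu)}t.$$

The function $\Delta g(p;\cdot)$ is convex and nonnegative and vanishes at $0$, so the limit is an infimum. Recall from [18] that $g$ is Fréchet differentiable at $p$ if and only if $\omega(g,p)=0$. It is Gâteaux differentiable at $p$ if and only if $\partial g(p)$ is a singleton.

The *modulus of asymptotic uniform smoothness* of $P$ is

$$\bar\rho_P(t)=\sup_{\|x\|=1}\ \inf_Z\ \sup_{z\in Z,\ \|z\|\le1}\big(\|x+tz\|-1\big),$$

where $Z$ ranges over the closed subspaces of finite codimension. It does not increase on passing to a subspace. We use the following known estimates as $t\downarrow0$; see [12].

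- If $\dim P<\infty$ or $P=c_0$, then $\bar\rho_P(t)=0$ for small $t$.
- For $\ell^q$ the modulus is $O(t^q)$.
- For $L^q[0,1]$ it is $O(t^{\min\{q,2\}})$, and for Hilbert spaces it is $O(t^2)$.

Suppose that $E\subset P$ is relatively closed in an open set and meets every translate of some nonzero finite-dimensional subspace in a Lebesgue null set. Then $E$ is nowhere dense. Subsets of countable unions of such sets will be called *negligible*. They are meagre, and they are Lebesgue null when $\dim P<\infty$.

The next lemma is a familiar step in sharp forms of Sard's theorem; compare [4, 15].

**Lemma 2.3.** *Let $\Gamma\subset\mathbb R^k$ be bounded, and let $\sigma:\Gamma\to\mathbb R^d$ satisfy $|\sigma(w)-\sigma(w')|\le c|w-w'|^2$. If $2d\ge k$, then $\sigma(\Gamma)$ is Lebesgue null.*

*Proof.* We may extend $\sigma$ and assume that $\Gamma$ is compact. Suppose that on $A\subset\Gamma$ the inequality holds with constant $\varepsilon$ at all distances below some positive number. Covering $A$ by small cubes gives, for outer measures,

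$$\operatorname{vol}_d\sigma(A)\le c_0\varepsilon^d\operatorname{vol}_kA,\tag{2.2}$$

where $c_0$ depends only on $k$ and $d$. In particular, the points of $\Gamma$ which are not density points have a null image.

Fix $n\in\mathbb N$ and a density point $w$. If $w'\in\Gamma$ is close enough to $w$, each point $w+\frac jn(w'-w)$, $0<j<n$, lies within $|w'-w|/n$ of $\Gamma$. Summing along the resulting chain gives

$$|\sigma(w')-\sigma(w)|\le 9c|w'-w|^2/n.$$

Hence the density points form an increasing union of sets to which (2.2) applies with $\varepsilon=9c/n$. Their image has outer measure at most $c_0(9c/n)^d\operatorname{vol}_k\Gamma$. Let $n\to\infty$. ∎

## 3. Differentiability of $\mathcal F$ in General Convex Vector Optimization Problems

In this section (1.1) is a regular convex problem on $U$. We first express Definition 2.2 through coderivatives. Formulae like the one in (i) below are known; compare [1, 8]. The use of uniform positivity comes from [8, Proposition 3.1]. That argument needs the dominating points to converge, which we verify.

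**Proposition 3.1.** *Let $\bar p\in U$ and $y^*\in K^*_{up}$.*

(i) *For $\bar y\in\mathcal F(\bar p)$ one has*

$$\widehat D^*\mathcal F(\bar p,\bar y)(y^*)=\begin{cases}\partial_pv(\bar p,y^*)&\text{if }\langle y^*,\bar y\rangle=v(\bar p,y^*),\\ \emptyset&\text{otherwise.}\end{cases}$$

(ii) *The function $v(\cdot,y^*)$ is Fréchet differentiable at $\bar p$ if and only if every sequence $p_n^*\in\widehat D^*\mathcal F(p_n,y_n)(y_n^*)$ with $y_n\in\mathcal F(p_n)$ and $(p_n,y_n^*)\to(\bar p,y^*)$ converges in norm. The limit is then $\nabla_pv(\bar p,y^*)$.*

*Proof.* (i) We must show that (2.1) is equivalent to

$$\langle p^*,p-\bar p\rangle\le\langle y^*,y-\bar y\rangle\qquad\forall p\in U,\ y\in F(p).\tag{3.1}$$

Clearly (3.1) implies (2.1). Conversely, fix $p\in U$ and $y\in F(p)$. For $0<t<1$, (A1) and (A2) give

$$\bar y+t(y-\bar y)=y_t+\kappa_t,\qquad y_t\in\mathcal F(\bar p+t(p-\bar p)),\quad\kappa_t\in K.$$

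The vectors $\kappa_t$ stay bounded as $t\downarrow0$. If $\kappa$ is a cluster point, continuity of $v$ gives $\langle z^*,\bar y-\kappa\rangle\ge v(\bar p,z^*)$ for all $z^*\in K^*$. By separation, $\bar y-\kappa\in F(\bar p)+K$. Since $\bar y$ is efficient and $K$ is pointed, $\kappa=0$. Thus $y_t\to\bar y$.

Now (2.1) yields, for each $\varepsilon>0$ and all small $t$,

$$t\langle p^*,p-\bar p\rangle-t\langle y^*,y-\bar y\rangle+\langle y^*,\kappa_t\rangle\le\varepsilon t(\|p-\bar p\|+|y-\bar y|)+\varepsilon|\kappa_t|.$$

For small $\varepsilon$ we have $\langle y^*,\kappa_t\rangle\ge\varepsilon|\kappa_t|$. Dividing by $t$ and letting $\varepsilon\downarrow0$ proves (3.1).

(ii) Suppose that the derivative exists. By (i), for fixed small $t$ and uniformly in $\|u\|\le1$,

$$t\langle p_n^*,u\rangle\le v(p_n+tu,y_n^*)-v(p_n,y_n^*)=v(\bar p+tu,y^*)-v(\bar p,y^*)+o(1)$$

as $n\to\infty$. Letting $n\to\infty$ and then $t\downarrow0$ gives $\|p_n^*-\nabla_pv(\bar p,y^*)\|\to0$.

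For the converse, fix $\bar p^*\in\partial_pv(\bar p,y^*)$. By (i), every $p^*\in\partial_pv(p,y^*)$ belongs to a coderivative set. Interlacing with the constant sequence $\bar p^*$ shows that these subgradients tend to $\bar p^*$ as $p\to\bar p$. It remains to note that

$$0\le v(p,y^*)-v(\bar p,y^*)-\langle\bar p^*,p-\bar p\rangle\le\langle p^*-\bar p^*,p-\bar p\rangle.\qquad∎$$

Next we regularize $v$ in the multiplier. Fix a unit vector $e\in K$ and identify $e^\perp$ with $\mathbb R^k$. Each element of $K^*_{up}$ is a positive multiple of $e+\lambda$, with $\lambda$ in one of the compact convex sets

$$\Lambda_j=\{\lambda\in\mathbb R^k\mid e+\lambda\in K^*,\ |\lambda|\le j\},\qquad j\in\mathbb N.$$

Fix a nonempty $\Lambda=\Lambda_j$. Fix also an open ball $B$ such that the concentric ball of twice the radius lies in $U$ and has a bounded image under $\mathcal F$. Define

$$\varphi_w(p)=\varphi(p,w)=\max_{\lambda\in\Lambda}\Big[v(p,e+\lambda)-\tfrac12|\lambda-w|^2\Big],\qquad p\in B,\ w\in\mathbb R^k.$$

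**Proposition 3.2.** *There are $L,c>0$, a closed ball $W\subset\mathbb R^k$ and a convex Lipschitz function $\Phi$ on $B$ with the following properties.*

(i) *Each $\varphi_w$ is convex and $L$-Lipschitz. Each $\varphi(p,\cdot)$ has a $1$-Lipschitz gradient, and $\varphi$ is Lipschitz on $B\times W$.*

(ii) *For every $p\in B$ and $\lambda\in\Lambda$ there is $w\in W$ such that*

$$\partial_pv(p,e+\lambda)\subset\partial\varphi_w(p),\qquad\omega(v(\cdot,e+\lambda),p)\le\omega(\varphi_w,p).$$

(iii) *If $w\in W$, $p\pm u\in B$ and $L\|u\|\le1$, then*

$$\big(\Delta\varphi_w(p;u)\big)^r\le c\,\Delta\Phi(p;u).\tag{3.2}$$

*Proof.* The functions $v(\cdot,e+\lambda)$, $\lambda\in\Lambda$, are convex with a common Lipschitz constant $L$ on $B$. The function $\varphi(p,\cdot)$ is a partial maximum of a jointly concave function, so it is concave. Moreover, $\varphi(p,\cdot)+\frac12|\cdot|^2$ is a maximum of affine functions with slopes in $\Lambda$, so it is convex and Lipschitz. These facts give (i) for any ball $W$.

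Given $p$ and $\lambda$, choose $y\in\mathcal F(p)$ with $\langle e+\lambda,y\rangle=v(p,e+\lambda)$. Let $y'$ be its projection onto $e^\perp$, and put $w=\lambda-y'$. All such points $w$ lie in one ball $W$. For $\lambda'\in\Lambda$,

$$v(p,e+\lambda')-v(p,e+\lambda)\le\langle\lambda'-\lambda,y'\rangle\le\tfrac12|\lambda'-w|^2-\tfrac12|\lambda-w|^2.$$

So the maximum defining $\varphi(p,w)$ is attained at $\lambda$. Hence $\varphi_w-v(\cdot,e+\lambda)$ has a minimum at $p$, which proves (ii).

Put $\Phi(p)=\int_{W+B_1(0)}\varphi(p,w)\,dw$. In the situation of (iii), the function $h(w)=\Delta\varphi_w(p;u)$ takes values in $[0,2]$, and $h+|\cdot|^2$ is convex. Therefore

$$h(w+z)+h(w-z)\ge2h(w)-2|z|^2\ge h(w)\qquad\text{if }|z|^2\le h(w)/2.$$

Integrating over these $z$ and using $h\ge0$ gives (3.2), since $r=1+k/2$. ∎

**Proposition 3.3.** *Let $P$ be separable and $d=\lfloor m/2\rfloor$. The set of $p\in B$ such that $\dim\partial\varphi_w(p)\ge d$ for some $w\in W$ is negligible.*

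*Proof.* Consider the injective linear maps $J:\mathbb R^d\to P$ which send the basis vectors into a fixed countable dense set. If $\dim\partial\varphi_w(p)\ge d$, then $J^*\partial\varphi_w(p)$ has nonempty interior for one of them. It therefore contains a ball $B_\rho(a)$ with rational $a$ and $\rho>0$. Consequently,

$$\varphi(p+Js,w)\ge\varphi(p,w)+\langle a,s\rangle+\rho|s|\qquad\text{whenever }p+Js\in B.\tag{3.3}$$

Fix $J,a,\rho$. The pairs $(p,w)$ satisfying (3.3) form a closed subset of $B\times W$. Its projection $E$ is closed in $B$, because $W$ is compact.

Let $(p,w)$ and $(p+Js,w')$ both satisfy (3.3), and put $h=\varphi(p+Js,\cdot)-\varphi(p,\cdot)$. Adding the two inequalities gives

$$h(w)-h(w')\ge2\rho|s|.$$

On $\mathbb R^k$ we have $|h|\le L\|J\||s|$, and $\nabla h$ is $2$-Lipschitz. The inequality

$$h\big(z+\tfrac12\nabla h(z)\big)\ge h(z)+\tfrac14|\nabla h(z)|^2$$

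then gives $|\nabla h|^2\le8L\|J\||s|$. It follows that

$$|s|\le2L\|J\|\rho^{-2}|w-w'|^2.$$

Thus, for each $p_0\in P$, the set $\{s\mid p_0+Js\in E\}$ is the image of a subset of $W$ under a map as in Lemma 2.3. It is null because $2d\ge k$. There are only countably many triples $(J,a,\rho)$. ∎

This gives the counterpart of generic Gâteaux differentiability.

**Theorem 3.4.** *Let $P$ be separable and let (1.1) be a regular convex problem on $U$. For all $p\in U$ outside a negligible set, every nonempty set*

$$\widehat D^*\mathcal F(p,y)(y^*),\qquad y\in\mathcal F(p),\quad y^*\in K^*_{up},$$

*has dimension at most $\lfloor m/2\rfloor-1$. In particular, all these sets are singletons if $m\le3$.*

*Proof.* Cover $U$ by countably many balls $B$ as above. Apply Propositions 3.1(i), 3.2(ii) and 3.3 to each ball and each nonempty $\Lambda_j$. ∎

We now come to the main positive result.

**Theorem 3.5.** *Let $m\in\{2,3\}$, and let $P$ be a Banach space such that*

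$$\liminf_{t\downarrow0}\frac{\bar\rho_P(t)}{t^{(m+1)/2}}=0.\tag{3.4}$$

*For every regular convex problem on $U\subset P$, the multifunction $\mathcal F$ is Fréchet smooth at a generic point of $U$.*

*Proof.* A locally meagre set is meagre. By Proposition 3.2(ii), it therefore suffices to fix $B$, $\Lambda$ and $\varepsilon>0$, and to prove that

$$E=\{p\in B\mid\omega(\varphi_w,p)\ge\varepsilon\text{ for some }w\in W\}$$

is nowhere dense. By Proposition 3.2(i), the function $(p,w)\mapsto\omega(\varphi_w,p)$ is locally an infimum of continuous functions. So $E$ is closed in $B$. Suppose, after a translation, that $B_{4R}(0)\subset E$ for some $R>0$.

*Step 1: We may assume that $P$ is separable.* For each $p\in B_{4R}(0)$ choose $w\in W$ and a countable subset $N(p)$ of the unit ball such that

$$\sup_{u\in N(p)}\Delta\varphi_w(p;tu)\ge\varepsilon t$$

for all small rational $t>0$. By induction, construct a countable $\mathbb Q$-linear subspace which contains $N(p)$ for each of its points $p\in B_{4R}(0)$. Let $P_0$ be its closure. The set $E$ formed with the restrictions of the functions $\varphi_w$ to $P_0$ is relatively closed, so it contains $P_0\cap B_{4R}(0)$. Condition (3.4) passes to $P_0$. We replace $P$ by $P_0$.

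*Step 2: Choice of a parameter.* Let $L'>0$ be a Lipschitz constant of $\Phi$, and fix $\delta\in(0,1)$. By (3.4) there is $t\in(0,R)$ such that

$$R\bar\rho_P(t/R)<\delta t^r<L'R,\qquad Lt\le1.$$

On $B_{4R}(0)$ put

$$\theta(p)=\max\{\|p\|,R\},\qquad\Psi=\Phi-4L'\theta.$$

If $\|p\|\ge2R$, then $\Psi(p)\le\Psi(0)-2L'R$. Hence $\{\Psi>\sup\Psi-\delta t^r\}$ is a nonempty open set contained in $B_{2R}(0)$. Since $m\le3$, Proposition 3.3 provides a point $p$ of this set at which every $\varphi_w$, $w\in W$, is Gâteaux differentiable.

*Step 3: Asymptotic directions.* Write $p=\alpha p'$ with $\|p'\|=R$ and $\alpha\ge0$. There is a closed subspace $Z$ of finite codimension such that

$$\|p'\pm tz\|\le R+\delta t^r\qquad(z\in Z,\ \|z\|\le1).$$

For these $z$ we obtain $\theta(p\pm tz)\le\theta(p)+\delta t^r$. If $\alpha\ge1$, this is the triangle inequality. If $\alpha<1$, write $p$ as a convex combination of $p'$ and $-p'$.

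The choice of $p$ now gives $\Phi(p\pm tz)\le\Phi(p)+(1+4L')\delta t^r$. By (3.2) and convexity,

$$\Delta\varphi_w(p;z)\le c_1\delta^{1/r}\|z\|\qquad(w\in W,\ z\in Z,\ \|z\|\le t),\tag{3.5}$$

where $c_1$ does not depend on $\delta$, $t$ or $p$.

*Step 4: Arbitrary directions.* Since $\dim P/Z<\infty$, there are $u_1,\dots,u_n$ in the unit ball such that every $u$ in the unit ball has the form

$$u=u_j+z+u',\qquad z\in Z,\quad\|u'\|\le\delta.$$

Here necessarily $\|z\|\le3$. For $w\in W$ and small $s>0$, convexity and (3.5) give

$$\begin{aligned}\Delta\varphi_w(p;su)&\le\tfrac12\Delta\varphi_w(p;2su_j)+\tfrac12\Delta\varphi_w(p;2sz)+2L\delta s\\&\le o(s)+(3c_1\delta^{1/r}+2L\delta)s.\end{aligned}$$

The term $o(s)$ is uniform in $u$, because it comes from Gâteaux differentiability in finitely many directions. Thus $\omega(\varphi_w,p)\le3c_1\delta^{1/r}+2L\delta$ for all $w\in W$. For small $\delta$ this contradicts $p\in E$. ∎

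## 4. Differentiability of $\mathcal F$ in Special Classes of Constrained Vector Optimization Problems

### 4.1. Operator constraints

Let $\Omega\subset X$ be compact and convex, and let $\Theta\subset P$ be a closed convex cone. Let $f:\Omega\to\mathbb R^m$ be continuous, $K$-convex and independent of $p$. Let $h:\Omega\to P$ be continuous and $\Theta$-convex. Consider

$$C(p)=\{x\in\Omega\mid h(x)+p\in-\Theta\},\tag{4.1}$$

and assume that $U=\operatorname{int}\operatorname{dom}C$ is nonempty. A *Lagrange multiplier* for $(p,y^*)$ is a functional $p^*\in P^*$, nonnegative on $\Theta$, such that

$$\langle y^*,f(x)\rangle+\langle p^*,h(x)+p\rangle\ge v(p,y^*)\qquad\forall x\in\Omega.$$

**Corollary 4.1.** *In this setting let $m\le3$.*

(i) *If $P$ is separable, then for all $p\in U$ outside a negligible set, every $y^*\in K^*_{up}$ has exactly one Lagrange multiplier.*

(ii) *If (3.4) holds, then for generic $p\in U$ the multiplier mapping is single-valued and norm continuous at $(p,y^*)$ for every $y^*\in K^*_{up}$.*

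*Proof.* The problem is regular convex on $U$. The parameters for which $x\in\Omega$ is feasible are $-h(x)-\vartheta$, $\vartheta\in\Theta$. Substituting them in the subgradient inequality shows that the set of multipliers is $\partial_pv(p,y^*)$. Apply Proposition 3.1 and Theorems 3.4 and 3.5. ∎

### 4.2. Constraints described by infinitely many inequalities

We now show that the results of Section 3 are sharp, for any given cone $K$. In this subsection $U$ is the open unit ball of $P$, and $X=\mathbb R^k\times\mathbb R$.

Let $Q=B_R(0)\subset\mathbb R^k$. For $t$ in a nonempty index set $T$, let $z_t\in Q$ and let $g_t:P\to\mathbb R$ be convex. Assume that $|g_t|\le M_0$ on $U$ for all $t$, and put

$$C(p)=\{(z,\tau)\mid z\in Q,\ \tau\le M_0+R^2,\ \ g_t(p)+2\langle z_t,z\rangle-|z_t|^2\le\tau\ \ \forall t\in T\}.\tag{4.2}$$

**Lemma 4.2.** *There is a linear objective $f$, independent of $p$, for which (1.1) with (4.2) is a regular convex problem on $U$ with the following property. For each $\zeta\in Q$ there is $y^*_\zeta\in K^*_{up}$ such that $v_\zeta:=v(\cdot,y^*_\zeta)+|\zeta|^2$ satisfies, on $U$,*

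$$\sup_{t\in T}\big[g_t-4R|\zeta-z_t|\big]\le v_\zeta\le\sup_{t\in T}\big[g_t-|\zeta-z_t|^2\big].\tag{4.3}$$

*Proof.* Since $K^*_{up}$ is nonempty and open, there is a linear isomorphism $H$ of $\mathbb R^m$ such that $y_\zeta^*:=H(-2\zeta,1)\in K^*_{up}$ for all $\zeta\in Q$. Put $f(p,x)=(H^*)^{-1}x$. The graph of $C$ is convex, and its values on $U$ are nonempty, compact and uniformly bounded. So the problem is regular convex.

Minimizing $\tau-2\langle\zeta,z\rangle+|\zeta|^2$ over $C(p)$ gives

$$v_\zeta(p)=\min_{z\in Q}\ \sup_{t\in T}\big[g_t(p)+|z-\zeta|^2-|z-z_t|^2\big].$$

The choice $z=\zeta$ gives the upper bound. The lower bound follows from $|z-\zeta|^2-|z-z_t|^2\ge-4R|\zeta-z_t|$. ∎

The first application uses a digit construction of Whitney type.

**Theorem 4.3.** *Let $d$ be an integer with $1\le d\le\min\{\dim P,\lfloor m/2\rfloor-1\}$. There is a regular convex problem on $U$ such that, for every $p\in U$,*

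$$\dim\widehat D^*\mathcal F(p,y)(y^*)\ge d\qquad\text{for some }y\in\mathcal F(p),\ y^*\in K^*_{up}.$$

*In particular, for $m\ge4$ and any $P\neq\{0\}$ there is such a problem for which $\mathcal F$ is nowhere Fréchet smooth on $U$.*

*Proof.* Put $N=2^k$. Since $k\ge2d+1$, we have $(N/2)^k=N^{k-1}\ge N^{2d}$. So there is an injection

$$\iota:\{0,1,\dots,N^2-1\}^d\to\{0,2,\dots,N-2\}^k.$$

For each $t\in T=[0,1]^d$ fix an expansion $t=\sum_{j\ge1}N^{-2j}t_j$ in base $N^2$, and put $z_t=\sum_{j\ge1}N^{1-j}\iota(t_j)$. These points lie in one ball $Q$.

Suppose that the expansions of $t$ and $t'$ first differ at place $j$. Then $\|t-t'\|_\infty\le N^{2-2j}$, while

$$|z_t-z_{t'}|\ge N^{1-j}\Big(2-\frac{N-2}{N-1}\Big)\ge N^{1-j}.$$

Hence $\|t-t'\|_\infty\le|z_t-z_{t'}|^2$.

Choose a continuous affine surjection $S:P\to\mathbb R^d$ with $S(U)\subset T$. Apply Lemma 4.2 with $g_t(p)=\|Sp-t\|_\infty$. Given $\bar p\in U$, take $\zeta=z_{S\bar p}$. Then (4.3) gives

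$$v_\zeta(\bar p)\le0,\qquad v_\zeta(p)\ge\|Sp-S\bar p\|_\infty\quad(p\in U).$$

Thus $\dim\partial v_\zeta(\bar p)\ge d$, and Proposition 3.1 completes the proof. ∎

For $m\le3$ and separable $P$, Theorem 3.4 rules out examples of this kind. Instead we shall attach one constraint to each coordinate of a point $x\in\ell^r$. The $i$th constraint can exceed a common base level $b(x)$ only on a ball of radius $|x_i|^{1/2}$ in $Q$. The volume of this ball is proportional to $|x_i|^{r-1}$. We need a convex base level for which the total volume of these balls stays bounded.

The obvious choice $b(x)=\|x\|_r^r$ fails on small multiples of the sequence $(i^{-1/(r-1)})$. The next lemma gives a function which grows faster in a new coordinate when earlier coordinates already occupy much volume. We write $\pi_n$ for the projection onto the first $n$ coordinates, with $\pi_0=0$, and put

$$\alpha_n(x)=\sum\Big\{|x_i|^{r-1}\ \Big|\ i<n,\ \ \sum_{j=i}^n|x_j|^r\le|x_i|\Big\}.$$

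**Lemma 4.4.** *There are $M>0$ and a convex function $G$ on the finitely supported sequences such that $0\le G(x)\le M\|x\|_r^r$ and*

$$G(\pi_nx)-G(\pi_{n-1}x)\ge\big(1+\alpha_n(x)^2\big)|x_n|^r\qquad(n\ge1).\tag{4.4}$$

*Proof.* In this proof $c$ denotes constants depending only on $r$. For $x\in(0,\infty)^n$ and $t\ge0$ put

$$\mu_i=x_i^r,\qquad\sigma_i=\sum_{j=i}^n\mu_j,\qquad\psi_i(t)=\frac{x_i^{r+1}}{(x_i+\sigma_i+t)^2},$$

$$A_j=\sum_{i\le j}\psi_i,\qquad A=A_n,\qquad a_j=A_j(0),\qquad\Pi(x)=\int_0^\infty A(t)^2\,dt.$$

We show that a multiple of $M_1\sum_i\mu_i-\Pi$ has the required properties when $M_1$ is large. Primes denote derivatives in $t$, and all integrals are over $(0,\infty)$.

*Step 1: Basic estimates.* We have $\int\psi_i\le\mu_i$ and $\psi_i(t)\le\mu_i/(\sigma_i+t)$. Split $A=A_i+(A-A_i)$, where $A_i\le a_i$ and $\int(A-A_i)\le\sigma_i$. This gives

$$\int A\psi_i\le\mu_i(1+a_i).\tag{4.5}$$

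Since $A\ge A_j$ and $A_j'\le0$, we also have

$$2\int AA_j'\le2\int A_jA_j'=-a_j^2.\tag{4.6}$$

Hilbert's inequality [10, Theorem 316] says that the operator $\mathcal Hh(t)=\int h(s)(s+t)^{-1}ds$ is bounded on $L^2(0,\infty)$. Given numbers $h_i\ge0$, let $h$ equal $h_i$ on $(\sigma_{i+1},\sigma_i]$, where $\sigma_{n+1}=0$, and let $h$ vanish elsewhere. Then $\sum_ih_i\psi_i\le\mathcal Hh$. Moreover, $\sigma_i^{-1}\sum_{j\ge i}\mu_jh_j\le2\mathcal Hh(t)$ for $t\in(\sigma_{i+1},\sigma_i]$. Therefore

$$\int\Big(\sum_ih_i\psi_i\Big)^2+\sum_i\mu_i\Big(\frac1{\sigma_i}\sum_{j\ge i}\mu_jh_j\Big)^2\le c\sum_i\mu_ih_i^2.\tag{4.7}$$

*Step 2: Second derivatives.* Fix $\xi\in\mathbb R^n$. Dots denote derivatives at $s=0$ along the line $x_i(s)=x_i(1+s\xi_i)$. Put

$$\eta_i=|\xi_i|+\frac1{\sigma_i}\sum_{j\ge i}\mu_j|\xi_j|.$$

The sequence $(a_j)$ is nondecreasing. So (4.7) with $h_j=(1+a_j)^{1/2}|\xi_j|$ gives

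$$\sum_i\mu_i(1+a_i)\eta_i^2\le c\sum_i\mu_i(1+a_i)\xi_i^2.\tag{4.8}$$

For $D_i=x_i+\sigma_i+t$ we have $|\dot D_i|\le r\eta_iD_i$ and $\ddot D_i=r(r-1)\sum_{j\ge i}\mu_j\xi_j^2$. Differentiating $\psi_i=x_i^{r+1}D_i^{-2}$, and using $\psi_i'=-2\psi_i/D_i$, we obtain

$$|\dot\psi_i|\le c\eta_i\psi_i,\qquad\ddot\psi_i\le c\eta_i^2\psi_i+\psi_i'\ddot D_i.$$

Summing over $i$ gives

$$\ddot A\le c\sum_i\eta_i^2\psi_i+r(r-1)\sum_j\mu_j\xi_j^2A_j'.$$

Differentiation under the integral is allowed, since $\psi_i$ and its derivatives are $O((1+t)^{-2})$ locally uniformly in $x$. By (4.5)–(4.8),

$$\begin{aligned}\ddot\Pi=2\int\dot A^2+2\int A\ddot A&\le\sum_j\mu_j\xi_j^2\big[c(1+a_j)-r(r-1)a_j^2\big]\\&\le c\sum_j\mu_j\xi_j^2.\end{aligned}$$

The second derivative of $\sum_j\mu_j$ is $r(r-1)\sum_j\mu_j\xi_j^2$. Hence

$$G_0:=M_1\sum_j\mu_j-\Pi$$

is convex on $(0,\infty)^n$ for some $M_1$ independent of $n$.

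*Step 3: First derivatives.* Direct differentiation gives $x_j\,\partial A/\partial x_j\le(r+1)\psi_j+r\mu_jA_j'$. By (4.5) and (4.6),

$$x_j\frac{\partial\Pi}{\partial x_j}\le\mu_j\big[2(r+1)(1+a_j)-ra_j^2\big].$$

After increasing $M_1$, again independently of $n$, we obtain

$$\frac{\partial G_0}{\partial x_j}\ge rx_j^{r-1}\Big(1+\frac{a_j^2}2\Big).\tag{4.9}$$

*Step 4: Conclusion.* We have $\int\psi_i^2\le\mu_i^2/\sigma_i\le\mu_i$. So $G_0$ extends continuously to $[0,\infty)^n$ if we put $\psi_i=0$ when $x_i=0$. The extension is convex and nondecreasing in each coordinate. It is unchanged when zero coordinates are deleted. Thus

$$G(x)=32\,G_0(|x_1|,|x_2|,\dots)$$

is well defined and convex on the finitely supported sequences, and $0\le G\le32M_1\|\cdot\|_r^r$.

To prove (4.4), we may assume that $x_1,\dots,x_n>0$. Let the last coordinate run through $(0,x_n]$. Every index $i$ counted in $\alpha_n(x)$ then satisfies $\sigma_i\le x_i$, and so $\psi_i(0)\ge x_i^{r-1}/4$. Hence $a_n\ge\alpha_n(x)/4$ along this segment. Integrating (4.9) with $j=n$ gives (4.4). ∎

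A sum of rescaled copies of $G$ is the base level we need.

**Proposition 4.5.** *There are convex functions $0=b_0\le b_1\le\cdots$ on $\ell^r$, with limit $b\le2M\|\cdot\|_r^r$, such that for every $x\in\ell^r$*

$$\sum_{i\in I(x)}|x_i|^{r-1}<8,\qquad\text{where }I(x)=\{i\mid b_{i-1}(x)+|x_i|>b(x)\}.\tag{4.10}$$

*Proof.* Put $\theta_\nu=8^{\nu/(r-1)}$ and

$$b_n(x)=\sum_{\nu\ge0}2^{-\nu}\theta_\nu^{-r}G(\theta_\nu\pi_nx).$$

Lemma 4.4 gives convexity, monotonicity in $n$ and the upper bound. It also gives, for every $\nu$,

$$b_n(x)-b_{n-1}(x)\ge2^{-\nu}\big(1+\alpha_n(\theta_\nu x)^2\big)|x_n|^r.\tag{4.11}$$

Fix $x$, and call $\sum_{i\in J}|x_i|^{r-1}$ the *weight* of a set $J$ of indices. Divide $I(x)$ into consecutive blocks $I_0,I_1,\dots$ as follows. The block $I_\nu$ is the shortest finite initial segment of the remaining indices which has weight at least $3\cdot2^{-\nu}$. In this case we call it complete and put $n_{\nu+1}=\max I_\nu$. If there is no such segment, $I_\nu$ consists of all remaining indices and the process stops. Put $n_0=0$.

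We claim that, whenever $n_\nu$ is defined,

$$b_n(x)-b_{n-1}(x)\ge8^\nu|x_n|^r\qquad\forall n>n_\nu.\tag{4.12}$$

For $\nu=0$ this follows from (4.11). Assume it for some $\nu$. Then each $i\in I_\nu$ satisfies

$$8^\nu\sum_{j\ge i}|x_j|^r\le b(x)-b_{i-1}(x)<|x_i|.\tag{4.13}$$

Suppose that $I_\nu$ is complete and $n>n_{\nu+1}$. By (4.13), every $i\in I_\nu$ is counted in $\alpha_n(\theta_\nu x)$. Hence

$$\alpha_n(\theta_\nu x)\ge8^\nu\cdot3\cdot2^{-\nu}=3\cdot4^\nu.$$

The right side of (4.11) is then at least $9\cdot8^\nu|x_n|^r$. This proves (4.12) for $\nu+1$.

By (4.13), a single index of $I_\nu$ has weight less than $8^{-\nu}$. So $I_\nu$ has weight at most $3\cdot2^{-\nu}+8^{-\nu}$. The blocks exhaust $I(x)$, and their total weight is at most $6+8/7<8$. ∎

We can now prove the main negative result.

**Theorem 4.6.** *Let $m\in\{2,3\}$. Suppose that there is a noncompact bounded linear operator from $P$ into $\ell^{(m+1)/2}$. Then there is a regular convex problem on $U$, with a linear objective and constraints (4.2) indexed by $T=\mathbb N$, for which $\mathcal F$ is Fréchet smooth at no point of $U$.*

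*Proof.* Let $S_0:P\to\ell^r$ be noncompact. Then $\inf_n\|S_0-\pi_nS_0\|>0$. So there are $\gamma>0$ and norm-one functionals $h_i$ on $\ell^r$, with disjoint finite supports, such that $\|S_0^*h_i\|>\gamma$. Put $e_i^*=\gamma^{-1}S_0^*h_i$. The formula

$$Sp=(\langle e_i^*,p\rangle)_{i\ge1}$$

defines a bounded operator into $\ell^r$. There are unit vectors $u_i\in P$ with $\langle e_i^*,u_i\rangle\ge1$.

Let $Q=B_8(0)\subset\mathbb R^k$, and let $(z_i)$ be a dense sequence in $Q$. The functions

$$g_i(p)=b_{i-1}(Sp)+|\langle e_i^*,p\rangle|$$

are convex and uniformly bounded on $U$. We apply Lemma 4.2 to them.

Fix $p\in U$ and put $x=Sp$. Consider the balls with centers $z_i$ and radii $|x_i|^{1/2}$, for $i\in I(x)$. Since $k/2=r-1$, (4.10) shows that their total volume is less than $8\operatorname{vol}_kB_1(0)\le\operatorname{vol}_kQ$. Choose $\zeta\in Q$ outside all of them. Then

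$$g_i(p)-|\zeta-z_i|^2\le b(x)\qquad\forall i.$$

For $i\in I(x)$ this follows from the choice of $\zeta$, and for the other indices from the definition of $I(x)$. By (4.3), $v_\zeta(p)\le b(x)$.

Let $0<s<1-\|p\|$. Convexity of $b_{i-1}$ gives

$$g_i(p+su_i)+g_i(p-su_i)\ge2b_{i-1}(x)+2s.$$

Using the lower bound in (4.3), we obtain

$$\Delta v_\zeta(p;su_i)\ge2s-2\big(b(x)-b_{i-1}(x)\big)-64|\zeta-z_i|.$$

Let $i\to\infty$ along a subsequence with $z_i\to\zeta$. It follows that $\sup_{\|u\|\le1}\Delta v_\zeta(p;su)\ge2s$ for all such $s$. Hence $\omega(v_\zeta,p)\ge2$, and $v(\cdot,y^*_\zeta)$ is not Fréchet differentiable at $p$. ∎

### 4.3. Parameters in classical Banach spaces

For the classical spaces, the positive and negative results leave no gap.

**Corollary 4.7.** *Let $m\ge2$ and $1\le q<\infty$, and fix $K$ as in Section 1. For each space in the table, $\mathcal F$ is generically Fréchet smooth in every regular convex problem if and only if the stated condition holds.*

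| Parameter space $P$ | Condition |
|---|---|
| $\mathbb R^n$ ($n\ge1$) or $c_0$ | $m\le3$ |
| $\ell^q$ | $m\le3$ and $q>(m+1)/2$ |
| $L^q[0,1]$ | $m=2$ and $q>3/2$ |
| an infinite-dimensional Hilbert space | $m=2$ |

*If the condition fails, there is a regular convex problem on the open unit ball for which $\mathcal F$ is nowhere Fréchet smooth.*

*Proof.* Sufficiency follows from Theorem 3.5 and the estimates of $\bar\rho_P$ in Section 2. For $m\ge4$ use Theorem 4.3. In each remaining case Theorem 4.6 applies, with the following noncompact operator into $\ell^r$.

- For $\ell^q$ with $q\le r$, take the inclusion.
- For $L^q$ with $q\le r$, take $p\mapsto\big(|J_i|^{1/q-1}\int_{J_i}p\big)_i$, where the $J_i$ are disjoint intervals of lengths $|J_i|>0$.
- For $L^q$ with $q>2$ and $m=3$, take the sequence of Rademacher coefficients.
- For a Hilbert space and $m=3$, take the coefficients with respect to an orthonormal sequence. ∎

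We end with an example in which the two positive theorems separate.

**Example 4.8.** Let $P=\ell^2$ and $K=\mathbb R^3_+$, and take the problem of Theorem 4.6 with $S$ equal to the identity. By Theorem 3.4, for generic $p\in U$ the shadow price is unique for every $y^*\in K^*_{up}$. By Asplund's theorem and Proposition 3.1, for each fixed $y^*\in K^*_{up}$ it is norm continuous at $(p,y^*)$ for generic $p$. Nevertheless, at every $p\in U$ there is a strictly positive $y^*$ at which norm continuity fails.
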